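# Static Ranking Reveals the Size of a Random Zipf Corpus in Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that ranking bias, usually treated as an obstacle to measuring a hidden data source, can make the measurement exponentially cheaper. The interface we consider accepts one previously seen keyword and returns the two best matches in a static order. It gives no hit counts, scores or dictionary. We assume that term occurrences are independent, with probabilities within a constant factor of Zipf's law with exponent one down to terms of constant degree. We also assume that the $N$ documents have length at least of order $\log^4 N$. For almost every such corpus and for every static ranking, even one chosen after seeing the corpus, a random walk estimates the population sizes and average degrees of both documents and terms within $1\pm\varepsilon$, using $\varepsilon^{-2}\,\mathrm{polylog}\,N$ queries. For documents of polylogarithmic length we prove two converses. If the interface returns uniformly random matches, $N^{1/4-o(1)}$ queries are necessary. If the Zipf exponent is any other positive constant, $N^{\Omega(1)}$ queries are necessary even with a static ranking.

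**Keywords** Hidden data source, deep web, ranking bias, random walk, population size, Zipf's law.

## 1 Introduction

Many document collections can be reached only through a search box. Crawlers, meta search engines and outside analysts need to know how large such a collection is, and they pay for the answer in queries.

Wang, Liang and Lu [1] treat the collection as a document-term bipartite graph. They estimate four properties by random walk: the number of documents, the number of terms, and the two average degrees. Their main finding is that, under Zipf's law, a biased sample can beat a uniform one. For the average term degree, the variance falls from nearly linear to logarithmic in the population size.

The number of documents $N$ enjoys no such gain in [1]. It is estimated from collisions, which first appear after about $\sqrt N$ samples when document lengths are comparable. The walk also needs the exact number of matches of each query, and access to any one of them. Real interfaces inflate or hide the count, and show only the best few matches.

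We show that these best few matches are enough. Suppose that results are sorted by a *static* ranking, one that does not depend on the query, such as date or popularity. We construct a random walk that can move between the best document and the bulk of the corpus through all the ranks in between. It visits a document $v$ at a known relative rate $\omega(v)$, equal to one at the best document. After $m$ round trips from that document we take

$$\widehat N=\frac1m\sum_{\text{visits }v}\frac1{\omega(v)}. \tag{1}$$

No collisions are counted. The difficulty is to find suitable rates when no rank is displayed and the ranking may be adversarial.

Our *contributions*, for the random corpus model of Section 3, are as follows:

- We estimate all four properties with $\varepsilon^{-2}\,\mathrm{polylog}\,N$ queries from the top two results, provided that document length is at least a large constant times $\log^4N$. The guarantee holds simultaneously for all $N!$ rankings and all seeds (Theorem 1).
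- We show that the bias is the cause of this gain. With unbiased results and no hit counts, every algorithm needs $N^{1/4-o(1)}$ queries when documents have polylogarithmic length (Theorem 2).
- We show that, at such lengths, exponent one is the only Zipf exponent for which a static ranking gives a polylogarithmic cost (Theorem 3).

Section 2 reviews related work and Section 3 defines the model. Section 4 presents the estimators and Section 5 the lower bounds. Section 6 gives an intuitive explanation. Proofs are in the appendix.

## 2 Related work

### 2.1 Collision methods

Capture-recapture estimators for degree-biased samples are given in [1,2]. Their cost in general graphs is analyzed, with polynomial lower bounds, in [3,4]. For arbitrary bipartite graphs, even uniform samples from both sides leave a square-root cost [5]. Lu [6] studies ranking as a source of error in capture-recapture estimation.

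### 2.2 Hit counts and query pools

Collisions can be avoided with extra information. Sample-resample [7] divides the hit count of a term by its frequency in a sample, so it needs truthful counts. The estimators of Broder et al. [8] and of Bar-Yossef and Gurevich [9] tolerate truncated results, but need a query pool of known size that covers the corpus. With either resource, a polylogarithmic cost would be unsurprising in our model.

The closest work in terms of access is that of Zhang, Zhang and Das [10], who sample and estimate without a pool. We know of no earlier polylogarithmic guarantee for a single-keyword interface with neither counts nor a pool.

### 2.3 Techniques that we borrow

Estimator (1) is the random tour estimator of Massoulié et al. [11], which Cooper et al. [12] study for weighted walks. Lowering the weight of an often visited level is the idea of Wang and Landau [13]. Isolating members of every subset by random sets of all densities goes back to conflict resolution [14].

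Orders have been used for counting by Cohen [15] and by Tětek and Thorup [16], whose keys are visible and have a known random distribution. Static rankings are used in [17] to retrieve records beyond the result limit. Our new ingredient is a locally computable substitute for an invisible adversarial rank, with a proof that it gives tours of small variance.

## 3 Problem definition

As in [1], a data source is a bipartite graph between documents $D$ and the terms $T$ occurring in them. Let $N=|D|$ and let $\tau$ be the number of edges. The goal is to estimate $N$, $|T|$, $\langle d^D\rangle=\tau/N$ and $\langle d^T\rangle=\tau/|T|$.

**Interface.** A static ranking is a total order on $D$. The algorithm starts with one seed document. A query is a term of a document already retrieved. The answer lists, in order, the two best documents containing the term (one if there is only one), together with their terms. Documents and terms have random names that carry no information.

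**Corpus.** Let $N\ge30$ and $c\geq 1$ be integers, let $\kappa\ge1$, and let $4cN\le V\le 8cN$. In a *Zipf model*, term $t\in\{1,\dots,V\}$ occurs in document $v$ with probability $p_{vt}$, independently over all pairs, where

$$z_t/\kappa\le p_{vt}\le z_t,\qquad z_t=\min\{1,c/t\}. \tag{2}$$

The expected term degrees thus follow the law $A/(\alpha+t)$ of [1] up to constant factors, and the expected document length is $\Theta(c\log N)$. The $p_{vt}$ are unknown and otherwise arbitrary, so documents may differ in length and topic.

Let $\ell\ge\log_2N$ be an integer and put $B=\lceil128\kappa^2\rceil$. For disjoint $X,Y\subseteq S\subseteq D$, let $e_S(X,Y)$ count the terms that occur in exactly two documents of $S$, one in $X$ and one in $Y$. The next lemma contains all that our estimator needs from the corpus.

**Lemma 1** *If $c\ge512\kappa^2\ell$, then with probability at least $1-1/N$ the following hold.*

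- **(R1)** *Every document has at most $\Delta=Bc\ell$ terms.*
- **(R2)** *For all nonempty $S$ and disjoint $X,Y\subseteq S$, we have $e_S(X,Y)\ge \dfrac{c|X||Y|}{B|S|}-B\ell|S|$.*
- **(R3)** *For all $X$, we have $e_D(X,D\setminus X)\ge (c/B)\min\{|X|,N-|X|\}$.*
- **(R4)** *For all $U,S\subseteq D$ with $1\le|U|\le|S|$, at most $B(c|U|^2/|S|+\ell|S|)$ terms occur at least twice in $U$ and at most once in $S$.*

*Proof* See appendix.

**Result graph.** Let $o$ be the best document. Let $P_R$ be the set of the best $R$ documents, with $P_R=D$ for $R\ge N$. The multigraph $G$ on $D$ has one edge for each term of degree at least two, joining its two results. If $v$ is the second result and $u$ the first, we call the edge an *up-edge* of $v$ and write $v\to u$. Two facts connect $G$ with Lemma 1:

- A term counted by $e_{P_R}(X,Y)$ is an edge between $X$ and $Y$.
- An up-edge of a document outside $P_R$ is a term that occurs at most once in $P_R$.

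**Example 1 (Result graph)** *Let $v_1,\dots,v_4$ be ranked in this order. Four terms match $\{v_1,v_2,v_3,v_4\}$, $\{v_1,v_3,v_4\}$, $\{v_2,v_3\}$ and $\{v_3,v_4\}$. The edges are $v_2\to v_1$, $v_3\to v_1$, $v_3\to v_2$ and $v_4\to v_3$.*

## 4 Estimators

**Theorem 1** *For every $\kappa$ there is a constant $C$ with the following property. Consider a Zipf model with $c\ge C\ell^3$, where $\ell\ge\log_2N$. With probability at least $1-1/N$ over the corpus, the following holds for every static ranking, every seed and every $\varepsilon\in(0,1)$.*

*Given $\kappa,c,\ell$ and $\varepsilon$, Algorithm 2 estimates all of $N,|T|,\langle d^D\rangle,\langle d^T\rangle$ within a factor $1\pm\varepsilon$ with probability at least $9/10$. Its expected number of queries is $O_\kappa(\varepsilon^{-2}\ell^{24})$.*

*Proof* See appendix.

Any polynomial upper bound on $N$ gives $\ell=O(\log N)$. In the rest of this section we fix a corpus satisfying (R1)–(R4) and an arbitrary static ranking. Table 1 lists the parameters.

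**Table 1** Summary of notations

| Notation | Meaning | Value |
|---|---|---|
| $\Delta$ | bound on document length | $Bc\ell$ |
| $K$ | tolerated rank distortion | $512B^2\ell$ |
| $\lambda$ | failure rate of a climb | $8Bc/K=c/(64B\ell)$ |
| $\beta$ | cut constant | $c/(32BK)$ |
| $\eta$ | width of a level | $\lambda/(8\Delta)=1/(K\ell)$ |
| $J$ | number of levels | $K\ell+1$ |
| $M$ | second moment bound | $10\Delta^2\ell/(\eta\beta^2)=O(\ell^7)$ |

We take $C=2^{23}B^6$. Then $c\ge32B^2K^2\ell$, and hence

$$BK\ell\le\beta\le\lambda/256. \tag{3}$$

A *probe* at $v$ picks $i$ uniformly from $\{1,\dots,\Delta\}$ and submits the $i$-th term of $v$. If there is no such term, the probe is empty. A probe costs at most one query, and it finds each edge of $G$ at $v$ with probability exactly $1/\Delta$.

### 4.1 A substitute for the rank

We measure how far a document is from the top by how often it fails to climb there.

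**Algorithm 1: Climb from $v$**

```
while v ≠ o do
    with probability λ/(λ+Δ) return FAIL;
    probe v;
    if v is the second result then v = the first result;
end
return SUCCESS;
```

Let $g(v)$ be the failure probability. Then $g(o)=0$. For $v\ne o$ we have $g(v)>0$, and conditioning on the first iteration gives

$$\sum_{v\to u}\big(g(v)-g(u)\big)=\lambda\big(1-g(v)\big). \tag{4}$$

**Example 2 (Climb)** *With $\lambda=1$, the documents of Example 1 have $g=0,\frac12,\frac12,\frac34$.*

For the analysis, sort the documents by increasing $g$, breaking ties arbitrarily, and let $\sigma(v)$ be the position of $v$. Give an edge $e=uv$ the capacity $b(e)=1/\max\{\sigma(u),\sigma(v)\}$. The total capacity is only $O(\Delta\ell)$. Our central lemma says that every cut nevertheless has capacity at least proportional to the population behind it.

**Lemma 2** *For every $A\subseteq D\setminus\{o\}$, the edges between $A$ and $D\setminus A$ have total capacity at least $\beta|A|/N$.*

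*Proof* See appendix.

The algorithm cannot compute $\sigma$, so it groups documents into levels. When the level of $v\ne o$ is first needed, it runs $4\ell/\eta^2$ climbs from $v$ and records the fraction $\widehat g(v)$ of failures. It then stores the *level* $h(v)=\lfloor\widehat g(v)/\eta\rfloor$. These coins are independent of all others, so we may regard all levels as fixed in advance. Let $n_j$ be the number of documents on level $j$.

**Lemma 3** *With probability at least $0.99$, we have $n_{h(v)}\le\sigma(v)/\eta$ for all $v\ne o$.*

*Proof* See appendix.

### 4.2 Population size and average degree

Give level $j$ a weight $\omega_j>0$, and put $\omega(v)=\omega_{h(v)}$ and $\omega(o)=1$. One step of the walk probes the current document $v$. If the results are $v$ and another document $u$, it moves to $u$ with probability $\min\{1,\omega(u)/\omega(v)\}$. Otherwise it stays at $v$.

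A *tour* starts at $o$ and ends at the first positive time when the walk is at $o$. Its value $Y$ is the sum of $1/\omega(v)$ over all times before that one. Call the weights *safe* if $\omega_j\ge1/n_j$ for every nonempty level.

**Lemma 4** *A tour visits $v$ an expected $\omega(v)$ times, so $\mathbb E Y=N$. If the conclusion of Lemma 3 holds and the weights are safe, then $\mathbb EY^2\le MN^2$.*

*Proof* See appendix.

Large weights are safe, but make tours long. Algorithm 2 therefore starts with all weights equal to one, and halves the weight of any level that is visited too often. It uses

$$\delta=\frac{\varepsilon}{9B^2\ell},\qquad m=\left\lceil\frac{400J\ell M}{\delta^2}\right\rceil,\qquad W=200Jm .$$

**Algorithm 2: Estimation from ranked results**

```
o = seed;
repeat 20B²ℓ times: probe o; if not empty then o = the first result;
all weights = 1; all level counters = 0; Z_D = Z_τ = Z_T = 0;
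repeat m times
    v = o;
    do
        probe v;
        Z_D += 1/ω(v);
        if the probe is not empty then Z_τ += Δ/ω(v);
        if v is the first result then Z_T += Δ/ω(v);
        if v ≠ o then
            add 1 to the counter of level h(v);
            if this counter equals W then
                reset it and halve the weight of level h(v);
                if that weight is below 2^(−ℓ) then give up;
                cut this tour short and go to the next one;
        if the results are v and another document u then
            v = u with probability min{1, ω(u)/ω(v)};
    while v ≠ o;
end
return Z_D/m, Z_T/m, Z_τ/Z_D, Z_τ/Z_T;
```

## 5 Lower bounds

In this section $\kappa=2$, $c$ is at most polylogarithmic in $N$, and $N\to\infty$. The seed is a uniformly random document. An algorithm *succeeds* on a model if it estimates the number of documents within $1\pm\frac14$ with probability at least $2/3$.

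The *sampling interface* answers each query with a fresh, uniformly random match. This is the access used by the walk of [1], without the hit counts.

**Theorem 2** *There are two Zipf models with the same $c$, of sizes $N$ and $2N$, such that any algorithm succeeding on both through the sampling interface needs $\Omega(N^{1/4}/(c\log N))$ queries. The same holds for the top-two interface if each term has its own independent, uniformly random ranking.*

*Proof* See appendix.

Theorems 1 and 2 apply to the same corpora when $c$ is a large multiple of $\log^3N$. On these corpora, removing the ranking bias raises the cost exponentially.

For an exponent $s>0$, replace $z_t$ in (2) by

$$z_t=\min\{1,N^{-1}(cN/t)^s\}\quad(s\le1),\qquad z_t=\min\{1,(c/t)^s\}\quad(s\ge1). \tag{5}$$

Both forms agree with (2) at $s=1$, and both keep the document length polylogarithmic.

**Theorem 3** *For every fixed positive $s\ne1$ there are $\alpha>0$ and two models of exponent $s$, of sizes $N$ and $2N$, such that any algorithm succeeding on both needs $N^\alpha$ queries. This holds for a uniformly random static ranking, even if the top $k$ results are returned for a polylogarithmic $k$.*

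*Proof* See appendix.

## 6 Discussions

We give an informal explanation of the three theorems. The top two results of a term of frequency $1/R$ typically have rank about $R$. Zipf's law with exponent one supplies about $cR$ such terms, for every $R$. Hence the best $R$ documents form a graph of average degree about $c$ at every scale, and consecutive scales are well connected. A walk with weights near $1/\text{rank}$ crosses the $\log N$ scales quickly, and in effect compares the population of each scale with the next.

With random results, every term leads to a typical document and the scales cannot be seen. With another exponent, either the frequent terms or the rare terms make up a polynomially small part of a document, so the sequence of scales is broken.

An adversarial ranking complicates this picture. It can demote the neighbours of chosen documents and so create dead ends and shortcuts. For this reason we do not argue through a mixing time. Equation (4) forces each document with small $g$ to have many up-edges to documents with still smaller $g$. By (R4), a set with that many internal edges must lie mostly near the top of the true ranking. There (R2) supplies the edges that cross every cut.

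## 7 Conclusions

Wang, Liang and Lu showed that Zipf's law turns degree bias into an advantage. We have shown that, in a random Zipf corpus, it does the same for the bias of a static ranking. The advantage is exponential, and our estimator covers all four properties that they study.

The result concerns query complexity. The constants are large, the exponent 24 is not optimized, and we do not propose Algorithm 2 for practical use as it stands. It remains open whether the condition $c\ge C\log^3N$ can be weakened, and what the cost is for rankings that depend only partly on the query.

## 8 Appendix

A sum $Z$ of independent indicators with mean $\mu$ satisfies $\mathbb Ee^{Z}\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-\mu/2}$. Hence, for every real $x$,

$$\Pr(Z\ge2\mu+x)\le e^{-x},\qquad \Pr(Z\le\mu/2-x)\le e^{-x}. \tag{6}$$

### 8.1 Proof of Lemma 1

Each count in the lemma is a sum of independent indicators over terms. Note that $e^{-\ell}\le1/N$.

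(R1) The mean length is at most $c(1+\ln8N)\le2c\ell$. Apply (6) with $x=4\ell$ to each document.

(R2) Let $R=|S|$. Each of the $2cR$ terms $t\in(2cR,4cR]$ has $1/(4R)\le z_t\le1/(2R)$. Such a term is counted with probability at least $\frac12|X||Y|(4\kappa R)^{-2}$. So the mean is at least $c|X||Y|/(16\kappa^2R)$. Apply (6) with $x=5\ell R$ to the at most $(3N)^R\le N^{2R}$ triples $(S,X,Y)$.

(R3) By symmetry let $1\le a=|X|\le N/2$. The same calculation gives a mean of at least $ca/(32\kappa^2)$. Apply (6) with $x=4\ell a\le ca/(128\kappa^2)$ to the at most $N^a$ sets $X$.

(R4) Let $a=|U|$ and $R=|S|$. The terms $t>cR$ contribute at most $\sum_{t>cR}a^2z_t^2\le ca^2/R$ to the mean. We claim that each other term is counted with probability at most $22\kappa^2a^2/R^2$.

This is trivial if $a>R/2$. Otherwise $|S\setminus U|\ge R/2$, and occurrences in $S\setminus U$ are independent of those in $U$. By (6) and $y^2e^{-y}\le1$ for $y\geq0$, the probability is at most

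$$\tfrac12a^2z_t^2\exp\big(1-Rz_t/(4\kappa)\big)\le 8e\kappa^2a^2/R^2 .$$

So the mean is at most $23\kappa^2ca^2/R$. Apply (6) with $x=5\ell R$ to the at most $N^{2R}$ pairs $(U,S)$.

Summed over all sizes, the failure probabilities total at most $7N^{-3}\le1/N$. ∎

### 8.2 Proof of Lemma 2

**Step 1: few documents are bad.** Divide $D\setminus\{o\}$ into the blocks $I_R=P_{2R}\setminus P_R$, for $R=1,2,4,\dots$ with $R<N$. There are at most $\ell$ blocks.

Call $v\in I_R$ *thin* if it has fewer than $c/(4B)$ up-edges into $P_R$. Proceeding in rank order, call $v$ *bad* if it is thin or has more than $\lambda$ up-edges to bad documents. All other documents, including $o$, are *good*.

Let $X_0$ be the set of thin documents of $I_R$. By (R2) with $S=P_{2R}$ and $Y=P_R$,

$$\frac{c|X_0|}{2B}-2B\ell R\le\frac{c|X_0|}{4B}.$$

Therefore $|X_0|\le8B^2\ell R/c\le R/(8K)$.

We show by induction that $I_R$ has fewer than $R/(4K)$ bad documents. Summing over the earlier blocks, $P_R$ has fewer than $R/(4K)$. Suppose that $I_R$ has at least $x=\lceil R/(4K)\rceil$. Let $U$ consist of the first $x$ of them and the bad documents of $P_R$, so that $|U|\le2x-1$.

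At least $x/2$ of these $x$ documents are not thin, and each of those has more than $\lambda$ up-edges into $U$. Thus more than $\lambda x/2$ terms occur at least twice in $U$ and at most once in $P_R$.

In particular $|U|\ge2$, so $x\ge2$ and $R/(4K)>1$. It follows that $|U|\le2x\le R/K$. Also $R\le4Kx$. Now (R4) and (3) give

$$\frac{\lambda x}2<\frac{2Bcx}{K}+4BK\ell x\le\frac{\lambda x}4+\frac{\lambda x}{64},$$

a contradiction. Summing over all blocks, fewer than $N/(2K)\le N/2$ documents are bad.

**Step 2: good documents have $g\le1/4$.** Let $\theta_R$ be the maximum of $g$ over the good documents of $P_R$, so that $\theta_1=0$. Suppose that $\theta_{2R}>\theta_R$, and let $\theta_{2R}$ be attained at a good $v\in I_R$. The summands of (4) at $v$ are of three kinds:

- At most $\lambda$ lead to bad documents, and each is at least $-1$.
- At least $c/(4B)-\lambda\ge c/(8B)$ lead to good documents of $P_R$, and each is at least $\theta_{2R}-\theta_R$.
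- The rest lead to good documents of $I_R$, and are nonnegative.

The sum is at most $\lambda$. Hence $\theta_{2R}-\theta_R\le16B\lambda/c=1/(4\ell)$. Summing over the blocks proves the claim.

**Step 3: the substitute order is close to the true one.** Let $Q_a=\{v:\sigma(v)\le a\}$. We claim that

$$|Q_a\setminus P_{Ka}|\le a/4\qquad\text{for }1\le a\le N/2. \tag{7}$$

We may assume $Ka<N$. By Steps 1 and 2, every $v\in Q_a\setminus\{o\}$ has $g(v)\le1/4$. The right side of (4) is then at least $3\lambda/4$, and every summand is at most $1/4$. So at least $\lambda$ summands are positive, and the corresponding up-edges end in $Q_a$.

If $v\notin P_{Ka}$, these edges are terms counted in (R4) with $U=Q_a$ and $S=P_{Ka}$. Thus

$$\lambda|Q_a\setminus P_{Ka}|\le Bca/K+BK\ell a\le\lambda a/4,$$

which proves (7).

**Step 4: cuts.** The difference $|Q_a\cap A|-|Q_a\setminus A|$ equals $-1$ at $a=1$, and changes by one at each increment of $a$.

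Suppose it vanishes at some $a\le N/2$. By (7), the sets $X=Q_a\cap A\cap P_{Ka}$ and $Y=(Q_a\setminus A)\cap P_{Ka}$ both have size at least $a/4$. By (R2) and (3), the number of edges between them is at least

$$\frac{ca}{16BK}-BK\ell a\ge\beta a .$$

Each has capacity at least $1/a$, so the cut has capacity at least $\beta$.

Otherwise the difference is negative at $a=\lfloor N/2\rfloor$, and so $N-|A|\ge N/5$. By (R3) the cut has at least $c|A|/(5B)\ge\beta|A|$ edges, each of capacity at least $1/N$. ∎

### 8.3 Proof of Lemma 3

By Hoeffding's inequality, $|\widehat g-g|\le\eta$ at all documents, except with probability $2Ne^{-8\ell}<0.01$. Assume this. The claim is trivial if $\sigma(v)>N/2$, so let $\sigma(v)\le N/2$. Then $g(v)\le1/4$ by Steps 1 and 2 above.

Any $u$ on the level of $v$ has $g(u)\le g(v)+3\eta\le1/2$. So the sum in (4) at $u$ is at least $\lambda/2$. The up-edges $u\to u'$ with $g(u')\ge g(v)$ contribute at most $3\eta\Delta=3\lambda/8$ in total. Every other up-edge contributes at most one and ends in $Q_{\sigma(v)}$.

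Hence $u$ has at least $\lambda/8$ up-edges into $Q_{\sigma(v)}$. At most $\Delta\sigma(v)$ edges end there, so $n_{h(v)}\le8\Delta\sigma(v)/\lambda=\sigma(v)/\eta$. ∎

### 8.4 Proof of Lemma 4

The graph $G$ is connected by (R3). The walk is reversible with respect to $\omega$, with conductances $w(e)=\min\{\omega(u),\omega(v)\}/\Delta$ for $e=uv$. In a finite irreducible chain, the expected visit counts of a tour form the stationary measure normalized to one at $o$. This proves the first claim.

Let $\psi(v)$ be the expected sum of $1/\omega$ along the walk from $v$ before it hits $o$, with $\psi(o)=0$. Put $\Psi=\sum_v\psi(v)$. Write the tour as $o,X_1,\dots,X_{r-1},o$. Expanding the square and using the Markov property,

$$\mathbb E(Y-1)^2\le2\,\mathbb E\sum_{i=1}^{r-1}\frac{\psi(X_i)}{\omega(X_i)}=2\Psi. \tag{8}$$

Conditioning on the first step gives $\sum_{e=vu}w(e)(\psi(v)-\psi(u))=1$ for $v\ne o$. Multiply by $\psi(v)$ and sum over $v$. With $\nabla_e=|\psi(u)-\psi(v)|$, we obtain $\Psi=\sum_ew(e)\nabla_e^2$.

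Apply Lemma 2 to the sets $\{\psi>x\}$ and integrate over $x\ge0$. By the Cauchy–Schwarz inequality,

$$\frac{\beta\Psi}N\le\sum_eb(e)\nabla_e\le\Big(\sum_e\frac{b(e)^2}{w(e)}\Big)^{1/2}\Psi^{1/2}. \tag{9}$$

Safety and Lemma 3 give $\omega(v)\ge\eta/\sigma(v)$ for all $v$, so $w(e)\ge\eta b(e)/\Delta$. Moreover $\sum_eb(e)\le\Delta\sum_{i\le N}1/i\le2\Delta\ell$. Thus (9) yields

$$\Psi\le\frac{2\Delta^2\ell N^2}{\eta\beta^2}.$$

By (8), $\mathbb EY^2\le2+4\Psi\le MN^2$. ∎

### 8.5 Proof of Theorem 1

Assume (R1)–(R4). These properties do not involve the ranking, the seed or $\varepsilon$.

**Finding $o$.** By (R2) with $S=\{v,o\}$, every $v\ne o$ shares at least $c/(2B)-2B\ell\ge c/(4B)$ terms with $o$. Each initial probe therefore reaches $o$ with probability at least $1/(4B^2\ell)$, and $o$ is never left. This stage fails with probability at most $e^{-5}<0.01$. Assume that it succeeds, and fix levels that satisfy Lemma 3.

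**Safety.** The weights are safe at first, and change only between tours. They can become unsafe only if some level $j$ receives $W$ visits in tours begun with $\omega_j<2/n_j$. By Lemma 4, the expected number of such visits is at most $2m$.

So the weights remain safe except with probability $2mJ/W=0.01$. In that case each weight is halved at most $\ell$ times. Hence at most $J\ell$ tours are cut short, and the algorithm does not give up.

**Accuracy.** Let $Y_i$ be the value that tour $i$ would have if completed with the weights in force at its start. Let $\chi_i$ indicate that these weights are safe. By Lemma 4, $\sum_i\chi_i(Y_i-N)$ is a sum of martingale differences with second moment at most $mMN^2$. Also $\mathbb E\sum_i\chi_iY_i^2\le mMN^2$. Each of the bounds

$$\Big|\sum_i\chi_i(Y_i-N)\Big|\le10N\sqrt{mM},\qquad\sum_i\chi_iY_i^2\le100\,mMN^2$$

therefore fails with probability at most $0.01$. By the Cauchy–Schwarz inequality, cutting at most $J\ell$ tours short loses at most $10N\sqrt{J\ell mM}$ from the sum. Hence

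$$|Z_D/m-N|\le20N\sqrt{J\ell M/m}\le\delta N .$$

The contributions of a complete tour to $Z_\tau$ and $Z_T$ lie in $[0,\Delta Y_i]$. Their means are $\tau$ and $|T|$, the latter because each term has exactly one first result. The same argument bounds the errors of $Z_\tau/m$ and $Z_T/m$ by $\delta\Delta N$, with a further failure probability of $0.02$.

By (R3) with $|X|=\lfloor N/2\rfloor$,

$$\tau\ge|T|\ge \frac{cN}{3B}=\frac{\Delta N}{3B^2\ell}.$$

So the three sums have relative error at most $\varepsilon/3$, and their ratios have relative error at most $\varepsilon$. The total failure probability is at most $0.07$.

**Cost.** In every execution there are at most $J\ell+1$ halvings. The number of steps is therefore at most $m+(J\ell+J+1)W$. Since $J=O(\ell^2)$ and $m=O(\varepsilon^{-2}\ell^{12})$, this is $O(\varepsilon^{-2}\ell^{17})$.

A step needs one probe and at most one new level. A level needs $O(\ell^5)$ climbs, each with an expected $O(\Delta/\lambda)=O(\ell^2)$ probes. The expected total is $O(\varepsilon^{-2}\ell^{24})$. ∎

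### 8.6 Proof of Theorem 2

Let corpus I have $N$ documents, each containing term $t$ independently with probability $p_t$. Let $L\ge\max\{1,\sum_tp_t\}$. Call $t$ *rare* if $p_t<N^{-1/2}$, and *frequent* otherwise. Corpus II has $2N$ documents and the same frequent terms, but each rare term is replaced by two *halves* of probability $p_t/2$.

**Lemma 5** *Suppose the sampling interface also discloses the degree of each rare term, or half, when it is first seen. For any algorithm making fewer than $q$ queries, its views of I and II have total variation distance $O(qLN^{-1/4})$.*

*Proof* We may assume $qL\le N^{1/4}$. There are at most $L\sqrt N$ frequent terms. Fix their degrees $d_u$ in I and $d'_u$ in II, without showing them to the algorithm. By (6), all are at least $\sqrt N/4$, except with probability $2L\sqrt Ne^{-\sqrt N/4}=O(LN^{-1/4})$.

Suppose that $r<q$ documents have been retrieved, and $a_u$ of them contain term $u$. The likelihood of the history depends only on these documents and on the degrees fixed so far. Conditionally, the terms are therefore still independent. A term of fixed degree has its remaining occurrences placed uniformly among the other documents. An unseen rare term occurs in each other document with its original probability.

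Thus in I, a query $t$ returns each retrieved match with probability $1/d_t$, and otherwise returns a new document. Besides $t$, the new document contains, independently:

- each term $u$ of fixed degree, with probability $(d_u-a_u)/(N-r)$;
- each unseen rare term $u$, with probability $p_u$, in which case its degree is $1+\mathrm{Bin}(N-r-1,p_u)$.

The description of II is analogous. The seed is a new document with no prescribed term. We couple the runs step by step, matching each seen rare term with one of its halves. There are four ways in which a step can fail.

1. *A frequent query returns a retrieved document.* This has probability $O(qN^{-1/2})$. For a rare query the degrees agree, so the choice between a retrieved and a new document is coupled exactly.

2. *The new documents differ in a frequent term.* The two inclusion probabilities of $u$ differ by at most $|d_u/N-d_u'/(2N)|+O(q/N)$. The first summand has mean at most $2\sqrt{p_u/N}\le2p_uN^{-1/4}$. The total over $u$ is $O(LN^{-1/4}+qLN^{-1/2})$.

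3. *Apart from the query, a new document contains a rare term seen earlier, or a half of one.* The conditional probability is $O(\sum_u(d_u/N+p_u))$, summed over the seen rare terms. Each earlier step introduced $u$ with probability at most $p_u$, and with expected degree at most $2\sqrt N$. The mean is therefore $O(qLN^{-1/2})$.

4. *The new rare terms or their degrees differ.* The laws $\mathrm{Bin}(1,p_u)$ and $\mathrm{Bin}(2,p_u/2)$ are at distance at most $p_u^2$. The law $\mathrm{Bin}(n,p)$ is within $p$ of the Poisson law of mean $np$ [18], and two Poisson laws are within the difference of their means. So the two degree laws are at distance $O(qp_u)$. The total is $O(q\sum_{u\text{ rare}}p_u^2)=O(qLN^{-1/2})$.

Summing over at most $q$ steps gives $O(qLN^{-1/4}+q^2LN^{-1/2})=O(qLN^{-1/4})$. ∎

For the theorem take $p_t=z_t$ and $V=8cN$, so that $L=O(c\log N)$. Let $t_0=\lfloor c\sqrt N\rfloor$. In II, give the halves of $t>t_0$ the indices $2t-t_0-1$ and $2t-t_0$. These lie in $[t,2t]$, and there are $16cN-t_0$ terms in all. So II is a Zipf model of size $2N$ with $\kappa=2$. Success on both models requires distance at least $1/3$, which gives the first claim.

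For independent rankings, simulate the first query of $t$ by sampling until $\min\{2,d_t\}$ distinct matches appear, and remember the answer. Rare degrees are disclosed, and with probability $1-o(1)$ all frequent degrees are at least two. Each query then needs at most three samples on average.

Stopping the simulation of $q$ queries after $60q$ samples changes each view by at most $1/20+o(1)$ in total variation. Lemma 5 gives the same lower bound. ∎

### 8.7 Proof of Theorem 3

We first observe that deleting a set $H$ of terms changes the view of a $q$-query algorithm by at most

$$(kq+1)\sum_{t\in H}p_t \tag{10}$$

in total variation. Indeed, the run without $H$ retrieves at most $kq+1$ documents. They are independent of the occurrences of $H$, because the ranking and the seed are independent of the contents. The two runs agree unless one of these documents contains a term of $H$.

Let $q=N^\alpha$ with $\alpha=\alpha(s)>0$ small. In each case we show that the two views have distance $o(1)$.

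**Case $s>1$.** Use $p_t=z_t$ and $V=8cN$ for both sizes. Delete the terms with $p_t<N^{-1/2}$. Their total probability is $O(cN^{-(s-1)/(2s)})$, so (10) is $o(1)$.

By (6), with probability $1-o(1)$ every remaining term occurs at least $k$ times among the best $\lceil N^{3/4}\rceil$ documents. With probability $1-o(1)$ the seed is not one of these documents. The view is then determined by them and the seed, whose joint law is the same for both sizes.

**Case $s<1$.** For size $N$ use $p_t=z_t$ and $V=8cN$. For size $2N$ split every term $t$ into two halves, indexed $2t-1$ and $2t$. This is a model of the form (5) with $\kappa=2$.

Delete the terms with $p_t>N^{-9/10}$, and their halves. Their total probability is $O(cN^{-(1-s)/(10s)})$, so (10) is $o(1)$. What remains is a pair as in Lemma 5, with $L=O(c)$ and no frequent terms. By (6), all remaining degrees are at most $3N^{1/10}$ with probability $1-o(1)$.

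The interface of Lemma 5 can simulate a ranked query. It samples until all $d_t$ matches have appeared, gives each new document an independent uniform key that is kept for later queries, and returns the $k$ matches with the smallest keys. This takes $O(N^{1/10}\log N)$ samples on average.

For $\alpha\le1/10$, the whole simulation uses fewer than $N^{0.21}$ samples with probability $1-o(1)$. By Lemma 5 the two views have distance $o(1)$. ∎
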